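\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Defi}{Definition}[section]

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\Rm}{R_{\mathrm{mix}}}
\newcommand{\Ri}{R_{\mathrm{inh}}}
\def\Var{{\rm Var}}

\begin{document}

\title[Limits of direct kernel estimation]{Limits of direct kernel estimation for irregularly sampled compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Direct kernel estimators of $g(x)=xN(x)$, where $N$ is a L\'evy density, reach the pointwise quadratic rate $T^{-2\beta/(2\beta+1)}$ over an observation time $T$ if the sampling gaps shrink fast enough. We study what such estimators can achieve under an arbitrary design with bounded gaps, for compound Poisson processes with bounded intensity and a bounded $\beta$-H\"older function $g$. We bound the minimax risk among linear estimators (sums of functions of single increments) from above and below in terms of the orthogonal polynomials of the gaps. The same bounds hold among all estimators when the increments have their own i.i.d.\ L\'evy densities and the target is their mean. The bounds agree up to constants if the gaps are polynomially small in $T$, and up to $T^{o(1)}$ in general. On a regular grid of step $\Delta$ the risk has order $T^{-2\beta/(2\beta+1)}+\Delta^2$. Irregularity can remove the second term: for gaps evenly spread over $[\Delta,(1+\rho)\Delta]$, $\rho\le1$, the rate $T^{-2\beta/(2\beta+1)}$ holds if and only if $\Delta=O(T^{-\beta/(2\beta+1)}+\rho^{2\beta})$. We also treat adaptation to $\beta$ and time-inhomogeneous jumps.
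\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

Let $(X_t,t\ge0)$ be a driftless pure jump L\'evy process with an integrable L\'evy density $N$, so that
\begin{equation}\label{fc}
\E(e^{iuX_t})=\exp\Big(t\int(e^{iux}-1)N(x)dx\Big).
\end{equation}
Its increments $Z_1,\dots,Z_n$ are recorded over consecutive intervals of known lengths $\Delta_1,\dots,\Delta_n$, and $T=\sum_k\Delta_k$. The quantity of interest is the value of $g(x)=xN(x)$ at a point $x_0\neq0$. \cite{BL} study the kernel estimator
\begin{equation}\label{BLest}
\hat g_h(x_0)=\frac1T\sum_{k=1}^nZ_kK_h(x_0-Z_k).
\end{equation}
If $g$ has H\"older regularity $\beta$, their Proposition 5.1 bounds its quadratic risk, for the best $h$, by a constant times
\begin{equation}\label{BLbound}
T^{-\frac{2\beta}{2\beta+1}}+\delta^2,\qquad \delta=\frac1T\sum_{k=1}^n\Delta_k^2 .
\end{equation}
They show that the first term is unavoidable, as it is even for a continuous record \citep{FL}. The second term is due to intervals containing several jumps, and they make it negligible by assumption. For a regular grid they require $\Delta=O(n^{-1/3})$, and for the design $\Delta_k=Ck^{-\alpha}$ they require $1/3\le\alpha\le1$. They also consider weighting the increments by powers of $\Delta_k$, following \cite{CG10}, and find that this does not improve their bound. We ask how much of the term $\delta^2$ can be removed by an estimator of the same kind.

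Restrictions on the gaps are common to the direct methods, see \cite{CG09}, \cite{FL} and \cite{DM}. The usual ways around them are nonlinear. \cite{Duval} subtracts estimated convolution powers. Spectral methods take the logarithm of an empirical characteristic function, or divide by it: see \cite{vEGS}, \cite{Kappus14} and \cite{Coca} for regular grids. \cite{Kappus15} treats arbitrary bounded gaps in this way, for the integrated risk and with oracle weights. These methods rely on all the increments sharing one L\'evy density. Estimator \eqref{BLest} does not, because it is \emph{linear}, that is, of the form $\sum_k\phi_k(Z_k)$ with deterministic functions $\phi_k$. It remains valid in the \emph{mixed model}, where each $Z_k$ has its own L\'evy density, drawn independently from an unknown law, and the target is the mean of $g(x_0)$. An example is the total claim of an insurance policy with exposure $\Delta_k$, in a portfolio where both claim rates and claim sizes vary between policies. The case of a random rate with a common law of sizes is studied by \cite{CDGK}.

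Our starting point is that the $k$-th term of \eqref{BLest} has expectation close to $\Delta_kF(\Delta_k)$, where $F$ is a very smooth function with $F(0)=g(x_0)$. A regular grid reveals $F$ at one point only, whereas unequal gaps allow extrapolation to $0$. We therefore expand $F$ in the monic orthogonal polynomials $Q_m$ of the measure which gives weight $\Delta_k$ to the point $\Delta_k$, and we estimate each coefficient with its own bandwidth. The term of degree zero is \eqref{BLest}. If $\sigma_m$ is the norm of $Q_m$, the relevant quantity turns out to be
\begin{equation*}
r_\beta(a)=\max_m\ \frac{a^m|Q_m(0)|}{m!}\Big(1+\frac{a^{2m}\sigma_m^2}{(m!)^2}\Big)^{-\frac{\beta}{2\beta+1}} .
\end{equation*}
Our main result concerns every design with bounded gaps, and bounded H\"older classes with $\int N\le\Lambda$. It states that the minimax risk lies between constant multiples of $r_\beta(\Lambda/11)^2$ and $r_\beta(3\Lambda)^2$. This holds among linear estimators in the L\'evy model, and among all estimators in the mixed model. The lower bound is not claimed for nonlinear estimators in the L\'evy model, which can do better.

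In both settings, \eqref{BLbound} cannot be improved on a regular grid, and the exponent $1/3$ above is the smallest one that serves for all $\beta$. Off the grid the improvement can be complete. A relative jitter of order $\Delta^{1/(2\beta)}$, evenly spread, restores the rate $T^{-2\beta/(2\beta+1)}$, even when $\Delta$ does not tend to zero. No smaller order does, unless the regular grid already gives that rate. The same rate holds for $\Delta_k=Ck^{-\alpha}$ with any $\alpha\in(0,1)$, and for Poisson sampling. Finally, if the L\'evy density may change arbitrarily within the class from one interval to the next, then \eqref{BLbound} is the exact minimax order for every design. We are not aware of earlier bounds for this problem in which dispersion of the gaps reduces the risk.

Several ingredients have a history. Extrapolation in the time step was used for diffusions by \cite{Stanton}, and \cite{FZ} showed that it inflates the variance; the separate bandwidths are what avoids this here. That irregular sampling can restore identifiability is known from spectral estimation \citep{SS}. On convex models, such as the mixed one, the minimax risk for a linear functional is governed by a modulus of continuity and is nearly attained by linear estimators, see \cite{DL}, \cite{JN} and \cite{PW}. This suggests comparing our two risks, but it does not evaluate them, and our proofs do not use it. The lower bound compares two mixtures, in the tradition of \cite{LNS}. Its main step is a family of random L\'evy densities for which the law of an increment is exactly linear in the perturbation, with a coefficient that vanishes at prescribed gap lengths.

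Section~\ref{Notations} sets up the models. Section~\ref{Risk} contains the upper bound, the lower bound and the adaptive estimator. Section~\ref{Examples} computes the risk for particular designs, Section~\ref{Inh} deals with time-inhomogeneous jumps, and Section~\ref{Proofs} contains the proofs.

\section{Notations and assumptions}\label{Notations}

We write $f^*(u)=\int e^{iux}f(x)dx$, and $\star$ for convolution. For $\beta>0$, let $\lfloor\beta\rfloor$ be the greatest integer strictly less than $\beta$, and let
$$\|f\|_{(\beta)}=\max\Big(\|f\|_\infty,\ \sup_{x\ne y}\frac{|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}\Big),\qquad s=\frac{\beta}{2\beta+1}.$$

\begin{Defi}
For $\beta,L,\Lambda>0$, the class $\G=\G(\beta,L,\Lambda)$ consists of the functions $g(x)=xN(x)$ with $N\ge0$, $\int N\le\Lambda$ and $\|g\|_{(\beta)}\le L$. For $g\in\G$, the law with characteristic function \eqref{fc} is denoted by $P_t^g$.
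\end{Defi}

Every function covered by the bound \eqref{BLbound} of \cite{BL} lies in such a class. Indeed, they assume that $g$ is integrable with a bounded derivative. Then $g$ is bounded, and $xg(x)\ge0$ forces $g(0)=0$, so that $\int N\le2\|g'\|_\infty+\|g\|_1$.

Throughout, $x_0\ne0$ and $D>0$ are fixed, and the following conditions hold.
\begin{description}
\item[D] The gaps are deterministic, $0<\Delta_k\le D$, and $T=\sum_k\Delta_k\ge3$.
\item[K($\beta$)] The kernel $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int x^jK(x)dx=0$ for $1\le j\le\lfloor\beta\rfloor$.
\end{description}
We put $K_h=h^{-1}K(\cdot/h)$, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the extreme gaps. The positive constants $c,C$, and those implied by $\asymp$, may depend on $\beta,L,\Lambda,D,x_0,K$. They do not depend on $n$ or on the design.

In the mixed model, $g_1,\dots,g_n$ are unobserved and i.i.d.\ with an unknown law $\Pi$ on $\G$ (equipped with the $\sigma$-field generated by the evaluations). Given these, the $Z_k$ are independent with laws $P^{g_k}_{\Delta_k}$. Thus the $Z_k$ are independent with laws $P^\Pi_{\Delta_k}$, and the target is $g_\Pi(x_0)$, where
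$$P_t^\Pi=\int P_t^g\,\Pi(dg),\qquad g_\Pi(x_0)=\int g(x_0)\,\Pi(dg).$$
The L\'evy model is the case where $\Pi$ is a point mass. We study
\begin{align*}
\Rl&=\inf_{\phi_1,\dots,\phi_n}\ \sup_{g\in\G}\ \E_g\Big[\Big(\sum_{k=1}^n\phi_k(Z_k)-g(x_0)\Big)^2\Big],\\
\Rm&=\inf_{\hat g}\ \sup_{\Pi}\ \E_\Pi\big[(\hat g-g_\Pi(x_0))^2\big].
\end{align*}
The $\phi_k$ are arbitrary Borel functions, and $\hat g$ is an arbitrary estimator based on $Z_1,\dots,Z_n$. Both may depend on the design and on the class. Linearity refers to the given increments: merging adjacent increments of a L\'evy process produces another design.

Let $d$ be the number of distinct gaps, and set
$$\langle F,G\rangle=\sum_{k=1}^n\Delta_kF(\Delta_k)G(\Delta_k).$$
Let $Q_0=1,Q_1,\dots,Q_{d-1}$ be the monic orthogonal polynomials for this form. Let $Q_d$ be the monic polynomial of degree $d$ which vanishes at all the gaps. Put $\sigma_m^2=\langle Q_m,Q_m\rangle$, so that $\sigma_0^2=T$ and $\sigma_d=0$. We use two standard facts \citep{Gautschi}: $Q_m$ minimizes $\langle Q,Q\rangle$ among monic polynomials of degree $m$, and all its zeros lie in $[\Delta_{\min},\Delta_{\max}]$.

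\begin{Defi}
For $a>0$, $\ell\ge1$ and $0\le m\le d$, let $A_m(a)=a^m/m!$ and
$$e_m(a,\ell)=A_m(a)\,|Q_m(0)|\Big(1+\frac{A_m(a)^2\sigma_m^2}{\ell}\Big)^{-s},\qquad r_\beta(a,\ell)=\max_{0\le m\le d}e_m(a,\ell).$$
We omit $\ell$ when it equals $1$.
\end{Defi}

\section{Risk bounds}\label{Risk}

\subsection{Risk bounds for fixed bandwidths}

For $m<d$ and $0<h\le1$, define
\begin{equation*}
\hat\gamma_{m,h}=\frac1{\sigma_m^2}\sum_{k=1}^nQ_m(\Delta_k)\,Z_kK_h(x_0-Z_k).
\end{equation*}
These statistics estimate the coefficients of the following expansion.

\begin{lem}\label{lembias}
For every law $\Pi$ on $\G$, there are numbers $\gamma_0,\dots,\gamma_d$ such that
$$g_\Pi(x_0)=\sum_{m=0}^dQ_m(0)\gamma_m,\qquad|\gamma_m|\le LA_m(2\Lambda),$$
and, for $m<d$ and $0<h\le1$,
$$|\E_\Pi\hat\gamma_{m,h}-\gamma_m|\le\|K\|_1LA_m(2\Lambda)h^\beta .$$
\end{lem}

\begin{lem}\label{lemvar}
For every law $\Pi$ on $\G$, $m<d$ and $0<h\le1$,
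$$\Var_\Pi(\hat\gamma_{m,h})\le\frac{V}{\sigma_m^2h},\qquad V=(|x_0|+1)L\|K\|_2^2 .$$
\end{lem}

The bias decreases factorially with $m$, so the coefficients of high degree can be smoothed heavily or dropped. With $S_m=A_m(2\Lambda)^2\sigma_m^2$, we take
\begin{equation}\label{est}
\hat g=\sum_{m:\,S_m\ge1}Q_m(0)\,\hat\gamma_{m,h_m},\qquad h_m=S_m^{-1/(2\beta+1)} .
\end{equation}

\begin{prop}\label{upper}
The estimator \eqref{est} is linear, and for every law $\Pi$ on $\G$,
$$\E_\Pi[(\hat g-g_\Pi(x_0))^2]\le C\,r_\beta(3\Lambda)^2 .$$
\end{prop}

Only the numerical factor in front of $\Lambda$, and the constant $C$, can be improved.

\begin{thm}\label{main}
Let $\beta,L,\Lambda>0$, and let $R$ be either $\Rl$ or $\Rm$. For every design satisfying {\rm D},
$$c\,r_\beta(\Lambda/11)^2\le R\le C\,r_\beta(3\Lambda)^2 .$$
\end{thm}

From now on, $R$ stands for either of the two risks. The next statement measures the distance between the two sides.

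\begin{cor}\label{tight}
{\rm(i)} If $\Delta_{\max}\le T^{-\alpha}$ for some $\alpha>0$, then, with constants depending also on $\alpha$,
$$R\asymp\max_{0\le m\le d}\ Q_m(0)^2\,(1+\sigma_m^2)^{-\frac{2\beta}{2\beta+1}} .$$
{\rm(ii)} As $T\to\infty$, uniformly over the designs satisfying {\rm D},
$$R=r_\beta(1)^2\exp\big(O(\log T/\log\log T)\big).$$
\end{cor}

\subsection{Bandwidth selection}

The bandwidths in \eqref{est} depend on $\beta$ and $\Lambda$. We choose them from the data, one degree at a time, by the method of \cite{Lepski} in the form given by \cite{GN}. Let $H=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ and $B=(|x_0|+1)\|K\|_\infty$. For $m<d$ and $h\in H$, set
$$w_m(h)=2\sqrt{\frac{V\log T}{\sigma_m^2h}}+\frac{2BD^m\log T}{\sigma_m^2h},$$
$$I_{m,h}=\bigcap_{h'\in H,\ h'\le h}\big[\hat\gamma_{m,h'}-2w_m(h'),\ \hat\gamma_{m,h'}+2w_m(h')\big].$$
Let $\hat h_m$ be the largest $h\in H$ for which $I_{m,h}$ is not empty, and let $\tilde\gamma_m$ be the point of $I_{m,\hat h_m}$ closest to $0$. The estimator $\tilde g$ is the projection on $[-L,L]$ of
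$$\sum_{m<d,\ m\le\log T}Q_m(0)\tilde\gamma_m .$$
It uses $L$, but neither $\beta$ nor $\Lambda$. For any estimator $\check g$, write
$$\mathcal E_\beta(\check g)=\sup_{\Pi\text{ on }\G(\beta,L,\Lambda)}\E_\Pi[(\check g-g_\Pi(x_0))^2]^{1/2}.$$

\begin{thm}\label{adapt}
{\rm(i)} For every $\Lambda>0$ and every $\beta>0$ such that {\rm K($\beta$)} holds,
$$\mathcal E_\beta(\tilde g)\le C\,r_\beta(3\Lambda,\log T)\le C(\log T)^s\,r_\beta(3\Lambda).$$
{\rm(ii)} Let $\beta'\ge\beta$. For every estimator $\check g$ and every $\ell\ge1$,
$$\mathcal E_\beta(\check g)+e^{\ell/2}\mathcal E_{\beta'}(\check g)\ge c\,r_\beta(\Lambda/11,\ell).$$
In particular, if $\mathcal E_{\beta'}(\check g)\le T^{-\alpha}r_\beta(\Lambda/11)$ for a fixed $\alpha\in(0,1]$, then $\mathcal E_\beta(\check g)\ge c\,r_\beta(\Lambda/11,\log T)$ for $T$ large. The constants in {\rm(ii)} depend also on $\beta'$ and $\alpha$.
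\end{thm}

In the mixed model, therefore, the logarithm in $r_\beta(\cdot,\log T)$ must be paid by any estimator that gains a power of $T$ on a smoother class.

\section{Examples}\label{Examples}

Asymptotic statements in this section refer to sequences of designs with $T\to\infty$. We call $T^{-2s}=T^{-2\beta/(2\beta+1)}$ the \emph{full rate}. By the term $m=0$ of Theorem~\ref{main}, $R$ is never of smaller order.

For any design, $Q_1(t)=t-\delta$ with $\delta$ as in \eqref{BLbound}, and $\sigma_1^2=Tv^2$ with $v^2=T^{-1}\sum_k\Delta_k(\Delta_k-\delta)^2$. The term $m=1$ gives $R\ge c\,\delta^2(1+Tv^2)^{-2s}$. Hence the full rate requires
$$\delta^{2+1/\beta}=O(T^{-1}+v^2).$$
In words, the gaps must be either short or dispersed.
\medskip

\textbf{Example 1.} For the regular grid $\Delta_k=\Delta$ we have $d=1$, and Theorem~\ref{main} reads
$$R\asymp(n\Delta)^{-\frac{2\beta}{2\beta+1}}+\Delta^2 .$$
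The full rate holds if and only if $\Delta=O(n^{-\beta/(3\beta+1)})$. It holds for every $\beta$ if and only if $\Delta\le n^{-1/3+o(1)}$. For fixed $\Delta$, the risk does not tend to zero.
\medskip

\textbf{Example 2.} Let the gaps be, in any order, $\Delta(1+\rho k/n)$ for $1\le k\le n$, where $0<\rho\le1$ and $\Delta\le D/2$ may depend on $n$.

\begin{cor}\label{jitter}
For this design the following statements hold.

{\rm(i)} $R\asymp T^{-2\beta/(2\beta+1)}$ if and only if $\Delta=O\big(T^{-\beta/(2\beta+1)}+\rho^{2\beta}\big)$.

{\rm(ii)} If $\Delta$ is fixed, then $R\to0$ if and only if $\rho=n^{-o(1)}$.

{\rm(iii)} If $\Delta$ is fixed and $\rho=(\log n)^{-b}$ with $b\ge0$, then
$$R=n^{-\min\left(\frac{2\beta}{2\beta+1},\,\frac1{1+b}\right)+o(1)} .$$
\end{cor}

\textbf{Example 3.} Even spacing is not needed for the full rate. It is enough that the gaps do not cluster.

\begin{cor}\label{spread}
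Suppose that there is $\omega=\omega(n)>0$ with $\Delta_{\max}^{2\beta+1}=O(\omega^{2\beta})$ such that, for every interval $I$,
\begin{equation}\label{condspread}
\frac1T\sum_{k:\,\Delta_k\in I}\Delta_k\le\frac{|I|}{\omega}+\frac1{4\log T}.
\end{equation}
Then $R\asymp T^{-2s}$ and $\mathcal E_\beta(\tilde g)^2=O((\log T/T)^{2s})$.
\end{cor}

Since increments can be discarded, it suffices to verify the hypothesis, and to compute the estimators, on a part of the design which carries a fixed fraction of the time. Take $\Delta_k=Ck^{-\alpha}$ with $0<\alpha<1$, and keep the indices $k>n/2$. These gaps have order $n^{-\alpha}$, and they are at least $cn^{-\alpha-1}$ apart. The left side of \eqref{condspread} is then $O(n^\alpha|I|+n^{-1})$, so we can take $\omega\asymp n^{-\alpha}$. The full rate thus holds without the restriction $\alpha\ge1/3$.
\medskip

\textbf{Example 4.} Let $\Delta_k=\Delta U_k$, with $\Delta$ bounded and $n\Delta\to\infty$. The $U_k$ are positive and i.i.d., with a bounded density and a finite mean, and are independent of the jumps. Poisson sampling is a special case. We argue conditionally on the $U_k$, and keep the indices with $U_k\le u_0$, where $\pr(U_1\le u_0)>0$. Almost surely, for large $n$, they carry a time of order $T\asymp n\Delta$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the left side of \eqref{condspread} is almost surely $O(|I|/\Delta+n^{-1/3})$, uniformly in $I$. So $\omega\asymp\Delta$ is admissible, and a linear estimator attains the full rate. This includes the case of fixed $\Delta$.

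\section{Time-inhomogeneous jumps}\label{Inh}

Extrapolation works because long and short intervals have the same jump behaviour in distribution. Suppose now that $g_1,\dots,g_n$ are arbitrary elements of $\G$, and that the $Z_k$ are independent with laws $P_{\Delta_k}^{g_k}$. The natural target is the time average $\bar g(x_0)=T^{-1}\sum_k\Delta_kg_k(x_0)$. Let
$$\Ri=\inf_{\hat g}\ \sup_{g_1,\dots,g_n\in\G}\E[(\hat g-\bar g(x_0))^2],$$
where the infimum is over all estimators. Here no design permits an improvement of \eqref{BLbound}.

\begin{thm}\label{inh}
For every design satisfying {\rm D},
$$\Ri\asymp T^{-\frac{2\beta}{2\beta+1}}+\Big(\frac1T\sum_{k=1}^n\Delta_k^2\Big)^2 .$$
This order is attained by the estimator \eqref{BLest} with $h=T^{-1/(2\beta+1)}$.
\end{thm}

\section{Proofs}\label{Proofs}

We first record some properties of $e_m$. Since $1-2s=1/(2\beta+1)$, we have for $\kappa\ge1$
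\begin{gather}
\kappa^{m/(2\beta+1)}e_m(a,\ell)\le e_m(\kappa a,\ell)\le\kappa^me_m(a,\ell),\label{scalea}\\
e_m(a,\ell)\le e_m(a,\kappa\ell)\le\kappa^se_m(a,\ell).\label{scalel}
\end{gather}
Taking $\kappa=3/2$ in \eqref{scalea} and summing a geometric series gives
\begin{equation}\label{sum}
\sum_{m=0}^de_m(2\Lambda,\ell)\le C\,r_\beta(3\Lambda,\ell).
\end{equation}
The location of the zeros implies $|Q_m|\le\Delta_{\max}^m\le D^m$ on $[0,\Delta_{\max}]$. Hence
\begin{equation}\label{tail}
e_m(a,\ell)\le A_m(a)|Q_m(0)|\le\frac{(aD)^m}{m!}\le e^{eaD-m},
\end{equation}
whereas $e_0(a,\ell)\ge(1+T)^{-s}\ge(2T)^{-1/2}$.

The next lemma is classical in approximation theory. We include its short proof.

\begin{lem}\label{ortho}
For a real function $F\in C^\infty[0,D]$, put $c_m(F)=\langle F,Q_m\rangle/\sigma_m^2$ for $m<d$, and define $c_d(F)$ by $F(0)=\sum_{m=0}^dc_m(F)Q_m(0)$. Then $|c_m(F)|\le\|F^{(m)}\|_\infty/m!$ for $0\le m\le d$.
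\end{lem}

\begin{proof}
Let $m<d$. The function $G=F-\sum_{j\le m}c_j(F)Q_j$ is orthogonal to the polynomials of degree at most $m$. Suppose that it has at most $m$ zeros in $[\Delta_{\min},\Delta_{\max}]$. Let $Q$ be the product of the factors $t-z$ over the interior zeros $z$ at which $G$ changes sign. Then $GQ$ does not change sign on this interval, and $\langle G,Q\rangle=0$. So $GQ$ vanishes at all the gaps, and so does $G$, because the zeros of $Q$ are zeros of $G$. This gives $d>m$ zeros, a contradiction. Hence $G$ has at least $m+1$ zeros, and by Rolle's theorem $G^{(m)}=F^{(m)}-m!\,c_m(F)$ vanishes somewhere.

Finally, $\sum_{m<d}c_m(F)Q_m$ is the polynomial interpolating $F$ at the $d$ distinct gaps. The Lagrange remainder formula at $0$ gives $c_d(F)=F^{(d)}(\xi)/d!$ for some $\xi\in[0,D]$.
\end{proof}

\subsection{Proof of Lemmas \ref{lembias} and \ref{lemvar}}

Let $g\in\G$ and $\lambda=\int N$. Then $P_t^g=e^{-\lambda t}\sum_{j\ge0}t^jN^{\star j}/j!$, where $N^{\star0}$ is the Dirac mass $\delta_0$. By symmetry, $xN^{\star j}(x)=j\,g\star N^{\star(j-1)}(x)$ almost everywhere for $j\ge1$. This yields the known identity (Proposition 6.1 in \citealp{BL})
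\begin{equation}\label{ident}
xP_t^g(dx)=t\,(g\star P_t^g)(x)\,dx .
\end{equation}
The map $t\mapsto P_t^g$ is smooth for the total variation norm. Its $m$-th derivative is $(N-\lambda\delta_0)^{\star m}\star P_t^g$, which has norm at most $(2\Lambda)^m$. Set
$$F(t)=\int g\star P_t^g(x_0)\,\Pi(dg),\qquad F_h(t)=\int K_h\star g\star P_t^g(x_0)\,\Pi(dg).$$
We have $\|g\|_\infty\le L$, and Taylor's formula with K($\beta$) gives $\|K_h\star g-g\|_\infty\le\|K\|_1Lh^\beta$. Differentiating under the integral, we obtain on $[0,D]$
\begin{equation}\label{deriv}
|F^{(m)}|\le L(2\Lambda)^m,\qquad|(F_h-F)^{(m)}|\le\|K\|_1Lh^\beta(2\Lambda)^m .
\end{equation}
Let $Y_{k,h}=Z_kK_h(x_0-Z_k)$. It vanishes unless $|Z_k|\le|x_0|+1$, so by \eqref{ident},
\begin{equation}\label{mom}
\E_\Pi Y_{k,h}=\Delta_kF_h(\Delta_k),\qquad\E_\Pi Y_{k,h}^2\le V\Delta_k/h,\qquad|Y_{k,h}|\le B/h .
\end{equation}
In particular $\E_\Pi\hat\gamma_{m,h}=c_m(F_h)$. Put $\gamma_m=c_m(F)$. As $F(0)=g_\Pi(x_0)$, Lemma~\ref{lembias} follows from \eqref{deriv} and Lemma~\ref{ortho}, applied to $F$ and to $F_h-F$. By independence,
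$$\Var_\Pi(\hat\gamma_{m,h})\le\sigma_m^{-4}\sum_kQ_m(\Delta_k)^2\,\frac{V\Delta_k}h=\frac V{\sigma_m^2h},$$
which is Lemma~\ref{lemvar}. $\Box$

\subsection{Proof of Proposition \ref{upper}}

Write $A_m=A_m(2\Lambda)$. If $S_m\ge1$, then $m<d$, $h_m\le1$, $h_m^\beta=S_m^{-s}$ and $(\sigma_m^2h_m)^{-1}=A_m^2S_m^{-2s}$. Lemmas~\ref{lembias} and \ref{lemvar} give
$$\E_\Pi[(\hat\gamma_{m,h_m}-\gamma_m)^2]^{1/2}\le(\|K\|_1L+\sqrt V)A_mS_m^{-s}\le CA_m(1+S_m)^{-s}.$$
If $S_m<1$, which includes $m=d$, then $\gamma_m$ is estimated by $0$, and $|\gamma_m|\le2LA_m(1+S_m)^{-s}$. By Minkowski's inequality, the square root of the risk is at most $C\sum_me_m(2\Lambda)$. We conclude by \eqref{sum}. $\Box$

\subsection{Construction of the hypotheses}

All our lower bounds come from the following proposition.

\begin{prop}\label{hyp}
Let $\beta'\ge\beta$. There are a constant $c_0=c_0(\beta,\beta',L,\Lambda,D,x_0)>0$, a function $g_\circ\in\G$, and positive functions $p_t$ with $P_t^{g_\circ}\ge p_t(x)dx$ for $0<t\le D$, with the following property.

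Let $0<h\le1$, let $Q$ be a monic polynomial of degree $m\ge0$ with all its zeros in $(0,D]$, and write $A_m=A_m(\Lambda/11)$. Then there are laws $\Pi_0,\Pi_1$ on $\G$ such that:
\begin{itemize}
\item[1)] $\Pi_0$ is supported on a finite subset of $\G(\beta',L,\Lambda)$, it is the point mass at $g_\circ$ if $m=0$, and $P_t^{\Pi_0}\ge p_t(x)dx$ for $0<t\le D$;
\item[2)] ${\rm sign}(x_0)\,\big(g_{\Pi_1}(x_0)-g_{\Pi_0}(x_0)\big)\ge c_0A_m|Q(0)|h^\beta$;
\item[3)] for $0<t\le D$, the measure $P_t^{\Pi_1}-P_t^{\Pi_0}$ has a density $q_t$, and
$$\int\frac{q_t^2}{p_t}\le A_m^2\,t\,Q(t)^2\,h^{2\beta+1}.$$
\end{itemize}
\end{prop}

\begin{proof}
\emph{First step: a band-limited jump density.}
Let $S(y)=(\sin y/y)^{34}$, and let $f_0$ be the probability density proportional to $S(x/34)+S(x/34-\pi/2)$. Then $f_0^*$ vanishes outside $[-1,1]$. Since $\sin^{34}+\cos^{34}$ is bounded away from zero, $f_0(x)\asymp(1+|x|)^{-34}$. The function $G(x)=xf_0(x)$ has bounded derivatives of all orders, and $|G(x)|\le C\min(|x|,|x|^{-1})$. Put
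$$f(x)=\frac1J\sum_{j=1}^J2^{-j}f_0(2^{-j}x),\qquad\text{so that}\quad xf(x)=\frac1J\sum_{j=1}^JG(2^{-j}x).$$
The sum $\sum_{j\ge1}|G(2^{-j}x)|$ is bounded in $x$. The $\beta$-H\"older seminorm of $G(2^{-j}\cdot)$ is $2^{-j\beta}$ times that of $G$. Hence $\|xf\|_{(\beta)}=O(1/J)$, and likewise for $\beta'$. We fix $J$ such that
$$\Lambda\max(\|xf\|_{(\beta)},\|xf\|_{(\beta')})\le L/2 .$$
The probability density $f$ still satisfies $f(x)\asymp(1+|x|)^{-34}$, and $f^*=0$ outside $[-1,1]$. We set
$$g_\circ(x)=\frac\Lambda2xf(x),\qquad p_t=\frac\Lambda2\,t\,e^{-\Lambda D}f .$$
If $g=\lambda xf$ with $\Lambda/2\le\lambda\le\Lambda$, the one-jump term of $P_t^g$ shows that $P_t^g\ge p_t(x)dx$.

\emph{Second step: a perturbation with one-sided spectrum.}
Fix a complex Schwartz function $\Phi$ with $\Phi(0)=1$ and $\Phi^*$ supported in $[2,3]$. For $\lambda\in[\Lambda/2,\Lambda]$ and a complex number $z$ of modulus $1$, let
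$$W(x)=\varepsilon h^\beta\,\Phi\Big(\frac{x-x_0}h\Big),\qquad N_{\lambda,z}=\lambda f+zW+\bar z\,\overline W .$$
The function $W^*$ is supported in $[2,\infty)$, and $(\overline W)^*$ in $(-\infty,-2]$. In particular $\int N_{\lambda,z}=\lambda$. We claim that $\varepsilon>0$ can be chosen, independently of $h$, such that
\begin{equation}\label{eps}
2|W|\le\frac\Lambda2f,\qquad 2\|xW\|_{(\beta)}\le\frac L2,\qquad\int\frac{|W|^2}{p_t}\le\frac{h^{2\beta+1}}t .
\end{equation}
For the first inequality, $h\le1$ gives $|W(x)|\le C\varepsilon(1+|x-x_0|)^{-34}\le C\varepsilon f(x)$. For the second, $xW(x)=\varepsilon h^\beta\Psi((x-x_0)/h)$ with $\Psi(y)=(x_0+hy)\Phi(y)$, so that $\|xW\|_{(\beta)}\le\varepsilon\|\Psi\|_{(\beta)}\le C\varepsilon$. For the third,
$$\int\frac{|W|^2}f\le C\varepsilon^2h^{2\beta+1}\int|\Phi(y)|^2(1+|x_0|+|y|)^{34}dy .$$
This proves the claim. By \eqref{eps}, $N_{\lambda,z}\ge0$ and $xN_{\lambda,z}\in\G$.

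\emph{Third step: exact linearization.}
Let $(\lambda,\eta)$ be a random pair taking finitely many values in $[\Lambda/2,\Lambda]\times\{-1,1\}$, to be chosen below, and put
$$M(t)=\E[\eta e^{-\lambda t}].$$
Let $\theta$ be independent of this pair, with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Then $\E e^{\pm i\theta}=1/2$, and $\E e^{ij\theta}=0$ for all integers $j$ with $|j|\ge2$. Expanding the exponential gives
\begin{equation}\label{fejer}
\E\exp(\zeta e^{\pm i\theta})=1+\zeta/2\qquad(\zeta\in\mathbb C).
\end{equation}
Let $\Pi_0$ be the law of $\lambda xf$, and let $\Pi_1$ be the law of $xN_{\lambda,z}$ with $z=\eta e^{i\theta}$. We compare the characteristic functions of $P_t^{\Pi_1}$ and $P_t^{\Pi_0}$ at $u$. They agree if $|u|<2$. If $u\ge2$, then $f^*(u)=(\overline W)^*(u)=0$, and by \eqref{fejer} their difference is
$$\E\big[e^{-\lambda t}\big(\exp(t\eta e^{i\theta}W^*(u))-1\big)\big]=\tfrac12\,tM(t)W^*(u).$$
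If $u\le-2$, the same holds with $\overline W$ in place of $W$. Therefore $P_t^{\Pi_1}-P_t^{\Pi_0}$ has the density $q_t=tM(t)\,{\rm Re}\,W$. Using \eqref{eps} and $\E z=M(0)/2$, we get
\begin{equation}\label{lin}
\int\frac{q_t^2}{p_t}\le tM(t)^2h^{2\beta+1},\qquad g_{\Pi_1}(x_0)-g_{\Pi_0}(x_0)=x_0\,\varepsilon h^\beta M(0).
\end{equation}

\emph{Fourth step: prescribing the zeros of $M$.}
It remains to choose $(\lambda,\eta)$ such that
\begin{equation}\label{M}
|M(t)|\le A_m|Q(t)|\quad(t\ge0),\qquad M(0)\ge e^{-\Lambda D/2}A_m|Q(0)| .
\end{equation}
For $m=0$, take $\lambda=\Lambda/2$ and $\eta=1$. For $m\ge1$, let $\tau_1,\dots,\tau_m$ be the zeros of $Q$, and set
$$b=\frac\Lambda{2m},\qquad\kappa=\prod_{i=1}^m\frac b{1+e^{-b\tau_i}} .$$
Since $m!\ge(m/e)^m$ and $4e<11$, we have $\kappa\ge(\Lambda/(4m))^m\ge A_m$. Take independent variables $\xi_1,\dots,\xi_m\in\{0,1\}$ and $\eta_0\in\{-1,1\}$, with $\pr(\xi_i=1)=(1+e^{-b\tau_i})^{-1}$ and $\E\eta_0=A_m/\kappa$. Put
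$$\lambda=\frac\Lambda2+b\sum_{i=1}^m\xi_i,\qquad\eta=\eta_0\prod_{i=1}^m(2\xi_i-1).$$
By independence,
$$M(t)=\frac{A_m}\kappa\,e^{-\Lambda t/2}\prod_{i=1}^m\frac{e^{-bt}-e^{-b\tau_i}}{1+e^{-b\tau_i}}=A_m\,e^{-\Lambda t/2}\prod_{i=1}^m\frac{e^{-bt}-e^{-b\tau_i}}b .$$
Now $|e^{-bt}-e^{-b\tau_i}|\le b|t-\tau_i|$ and $1-e^{-b\tau_i}\ge b\tau_ie^{-bD}$, which gives \eqref{M}. Statement 1) follows from the first step. Statements 2) and 3) follow from \eqref{lin} and \eqref{M}, with $c_0=\varepsilon|x_0|e^{-\Lambda D/2}$.
\end{proof}

For $\beta\ge1$, the quantities $\|g\|_1$, $\|g\|_2$, $\|g'\|_\infty$, $\|(g^*)'\|_1$ and $\int|x|^{32}N$ are bounded uniformly over these hypotheses. This follows from $N_{\lambda,z}\le2\Lambda f$, from the formula for $xW$, and from the invariance of $\|\Psi^*\|_1$ under translations and dilations of a function $\Psi$. So the lower bounds persist under the assumptions G1--G5 of \cite{BL}, with moments up to order $32$. This is the only reason for the exponent $34$.

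\subsection{Proof of Theorem \ref{main} and of Theorem \ref{adapt}(ii)}

The upper bounds in Theorem~\ref{main} follow from Proposition~\ref{upper}.

For the lower bounds, fix $\ell\ge1$ and an index $m$ at which $e_m(\Lambda/11,\ell)$ is maximal. Apply Proposition~\ref{hyp} with $Q=Q_m$ and $h=(1+A_m^2\sigma_m^2/\ell)^{-1/(2\beta+1)}$, where $A_m=A_m(\Lambda/11)$. This gives
\begin{equation}\label{two}
\Gamma:=|g_{\Pi_1}(x_0)-g_{\Pi_0}(x_0)|\ge c_0\,r_\beta(\Lambda/11,\ell),\qquad\sum_{k=1}^n\int\frac{q_{\Delta_k}^2}{p_{\Delta_k}}\le A_m^2\sigma_m^2h^{2\beta+1}\le\ell .
\end{equation}

\emph{Arbitrary estimators in the mixed model.}
Let $\mathcal L$ be the likelihood ratio of $(Z_1,\dots,Z_n)$ under $\Pi_1$ with respect to $\Pi_0$. Since $P_t^{\Pi_0}\ge p_t(x)dx$,
\begin{equation}\label{chi}
\E_{\Pi_0}\mathcal L^2\le\prod_{k=1}^n\Big(1+\int\frac{q_{\Delta_k}^2}{p_{\Delta_k}}\Big)\le e^\ell .
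\end{equation}
As in the constrained risk inequality of \cite{BrownLow}, the Cauchy--Schwarz inequality gives, for any estimator $\check g$,
$$\Gamma\le\E_{\Pi_1}|\check g-g_{\Pi_1}(x_0)|+\E_{\Pi_0}\big[\mathcal L\,|\check g-g_{\Pi_0}(x_0)|\big]\le\mathcal E_\beta(\check g)+e^{\ell/2}\mathcal E_{\beta'}(\check g).$$
This is the first assertion of Theorem~\ref{adapt}(ii). The case $\beta'=\beta$, $\ell=1$ is the lower bound on $\Rm$. For the second assertion, take $\ell=\alpha\log T$, which is at least $1$ for large $T$. By \eqref{scalel}, $e^{\ell/2}\mathcal E_{\beta'}(\check g)\le T^{-\alpha/2}r_\beta(\Lambda/11,\ell)$. So for large $T$,
$$\mathcal E_\beta(\check g)\ge\frac{c_0}2r_\beta(\Lambda/11,\ell)\ge\frac{c_0\alpha^s}2r_\beta(\Lambda/11,\log T).$$

\emph{Linear estimators in the L\'evy model.}
Take $\beta'=\beta$ and $\ell=1$. Let $\check g=\sum_k\phi_k(Z_k)$ have maximal risk $\mathcal R<\infty$ over $\G$. Its summands are independent, so each of them is square integrable under every $g\in\G$. Then $\phi_k$ is integrable for $P_{\Delta_k}^{\Pi_0}$, because $\Pi_0$ has finite support. It is also integrable for $P_{\Delta_k}^{\Pi_1}$, because $\int\phi_k^2p_{\Delta_k}$ and $\int q_{\Delta_k}^2/p_{\Delta_k}$ are finite.

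We average the inequality $|\E_g\check g-g(x_0)|\le\sqrt{\mathcal R}$ over $\Pi_0$ and over $\Pi_1$, and obtain
$$\Gamma\le2\sqrt{\mathcal R}+\Big|\sum_k\int\phi_kq_{\Delta_k}\Big| .$$
As $\int q_t=0$, we may replace $\phi_k$ by $\phi_k-\E_{g_\circ}\phi_k(Z_k)$ in the last sum. By the Cauchy--Schwarz inequality and $P_t^{g_\circ}\ge p_t(x)dx$,
$$\Big|\sum_k\int\phi_kq_{\Delta_k}\Big|^2\le\Big(\sum_k\Var_{g_\circ}\phi_k(Z_k)\Big)\Big(\sum_k\int\frac{q_{\Delta_k}^2}{p_{\Delta_k}}\Big)\le\Var_{g_\circ}(\check g)\le\mathcal R .$$
Thus $\Gamma\le3\sqrt{\mathcal R}$, and \eqref{two} gives the lower bound on $\Rl$. $\Box$

\subsection{Proof of Theorem \ref{adapt}(i)}

Write $\ell=\log T$ and $A_m=A_m(2\Lambda)$. We use Bernstein's inequality in the following form. A sum of independent variables, each bounded in absolute value by $b_0$, with total variance at most $v_0$, deviates from its mean by more than $\sqrt{2v_0y}+b_0y$ with probability at most $2e^{-y}$. By \eqref{mom} and Lemma~\ref{lemvar}, this applies to $\hat\gamma_{m,h}$ with $v_0=V/(\sigma_m^2h)$ and $b_0=BD^m/(\sigma_m^2h)$. Taking $y=2\ell$, we see that the event
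$$\Omega=\big\{|\hat\gamma_{m,h}-\E_\Pi\hat\gamma_{m,h}|\le w_m(h)\text{ for all }h\in H,\ m<d,\ m\le\ell\big\}$$
satisfies $\pr(\Omega^c)\le C\ell^2T^{-2}\le C/T$. Since $|\tilde g-g_\Pi(x_0)|\le2L$, the complement of $\Omega$ contributes at most $C/T$ to the quadratic risk.

We now work on $\Omega$ and fix $m$. Let $w=w_m$ and $b(h)=\|K\|_1LA_mh^\beta$, so that $|\hat\gamma_{m,h}-\gamma_m|\le w(h)+b(h)$. The function $b$ increases, $w$ decreases, and $w(h)\le2w(2h)$. We claim that
\begin{equation}\label{oracle}
|\tilde\gamma_m-\gamma_m|\le8\min\Big\{b(1),\ \min_{h\in H}\max(b(h),w(h))\Big\}.
\end{equation}
If $b>w$ on all of $H$, then the error is at most $3w(h_-)+b(h_-)\le4b(h_-)$, where $h_-=\min H$, and \eqref{oracle} follows. Otherwise, let $h_+$ be the largest $h\in H$ with $b(h)\le w(h)$. Then $\gamma_m\in I_{m,h_+}$, so $\hat h_m\ge h_+$ and $\tilde\gamma_m\in I_{m,h_+}$. The error is thus at most $4w(h_+)$, hence at most $4w(h)$ for all $h\le h_+$. If $h_+<1$, it is also at most $8w(2h_+)\le8b(2h_+)\le8b(h)$ for all $h\in H$ with $h>h_+$. If $h_+=1$, then $|\tilde\gamma_m|\le|\gamma_m|$, so the error is also at most $2LA_m\le2b(1)$. This proves \eqref{oracle}.

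If $S_m\le\ell$, we use the bound $8b(1)\le CA_m$. If $S_m>\ell$, let $h_*=(\ell/S_m)^{1/(2\beta+1)}<1$. Since $A_mD^m\le e^{2\Lambda D}$, we have $S_m\le e^{4\Lambda D}T$, and so $h_*\ge e^{-4\Lambda D}h_-$. Hence some $h\in H$ satisfies $h_*\le h\le Ch_*$. For this $h$, we have $b(h)\le CA_m(\ell/S_m)^s$ and
$$w(h)\le2\sqrt VA_m(\ell/S_m)^s+2BD^mA_m^2(\ell/S_m)^{2s}\le CA_m(\ell/S_m)^s .$$
In both cases $|Q_m(0)|\,|\tilde\gamma_m-\gamma_m|\le Ce_m(2\Lambda,\ell)$.

It remains to bound the terms of Lemma~\ref{lembias} which $\tilde g$ omits. The term $m=d$ is at most $Le_d(2\Lambda,\ell)$. The terms with $m>\ell$ sum to at most $C/T$, by \eqref{tail}. Projection on $[-L,L]$ does not increase the error. Altogether,
$$\mathcal E_\beta(\tilde g)\le C\sum_{m=0}^de_m(2\Lambda,\ell)+CT^{-1/2}\le C\,r_\beta(3\Lambda,\ell),$$
by \eqref{sum} and the lower bound on $e_0$. The last inequality of the statement is \eqref{scalel}. $\Box$

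\subsection{Proof of Corollary \ref{tight}}

(i) Let $a\in\{\Lambda/11,3\Lambda\}$. If $m\ge1/(2\alpha)$, then $|Q_m(0)|\le T^{-1/2}$ and $e_m(a)\le e^aT^{-1/2}$. So in both maxima these indices are dominated, up to a constant, by $m=0$. If $m<1/(2\alpha)$, then $A_m(a)\asymp1$, and so $e_m(a)\asymp|Q_m(0)|(1+\sigma_m^2)^{-s}$.

(ii) Let $a,a'\in\{\Lambda/11,1,3\Lambda\}$ and $m_0=\log T/\log\log T$. If $m>m_0$ and $T$ is large, then $e_m(a)\le(eaD/m)^m\le T^{-1/2}\le\sqrt2\,e_0(a')$. If $m\le m_0$, then $e_m(a)\le C^{m_0}e_m(a')$ by \eqref{scalea}. Hence $r_\beta(a)\le C^{m_0}r_\beta(a')$, and Theorem~\ref{main} gives the result. $\Box$

\subsection{Proof of Corollary \ref{jitter}}

Here $d=n$, $n\Delta\le T\le2n\Delta$ and $\Delta^m\le|Q_m(0)|\le(2\Delta)^m$. The norms of the discrete Chebyshev polynomials are known \citep{Gautschi}. After an affine change of variable they give, for $m<n$,
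$$\min_Q\sum_{k=1}^nQ(\Delta_k)^2=n(\rho\Delta)^{2m}\prod_{j=1}^m\frac{j^2}{4(4j^2-1)}\Big(1-\frac{j^2}{n^2}\Big),$$
where $Q$ ranges over the monic polynomials of degree $m$. The product is at most $1$. It is at least $(16e)^{-m}\ge7^{-2m}$, because
$$\prod_{j=1}^m\Big(1-\frac{j^2}{n^2}\Big)\ge\prod_{j=1}^m\Big(1-\frac j{m+1}\Big)=\frac{m!}{(m+1)^m}\ge e^{-m}.$$
Thus $\frac12T(\rho\Delta/7)^{2m}\le\sigma_m^2\le2T(\rho\Delta)^{2m}$ for $m<n$. Define, for all $m\ge0$,
$$E_m(a)=\frac{(a\Delta)^m}{m!}\Big(1+T\frac{(a\rho\Delta)^{2m}}{(m!)^2}\Big)^{-s}.$$
The inequalities \eqref{scalea} hold for $E_m$ as well, so for $m<n$,
$$2^{-s}E_m(a)\le e_m(a)\le2^s14^mE_m(a)\le2^sE_m(14^{2\beta+1}a).$$
As in \eqref{tail}, $e_n(a)$ and the $E_m(a)$ with $m\ge n$ are $O(e^{-n})=O(1/T)$. By Theorem~\ref{main}, there are therefore constants $a_1,a_2>0$ such that
\begin{equation}\label{Ebounds}
c\sup_mE_m(a_1)\le\sqrt R\le C\sup_mE_m(a_2).
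\end{equation}
In the rest of the proof, $a>0$ is fixed.

(i) We have $E_0\asymp T^{-s}$ and, for $m\ge1$,
$$E_m(a)\le\min\Big\{\frac{(a\Delta)^m}{m!},\ T^{-s}\Big(\frac{(a\Delta\rho^{-2\beta})^m}{m!}\Big)^{\frac1{2\beta+1}}\Big\}\le2^sE_m(a).$$
The minimum is at most $\min\{a\Delta e^{aD},\,T^{-s}\exp(a\Delta\rho^{-2\beta})\}$. This is $O(T^{-s})$ if $\min(\Delta T^s,\Delta\rho^{-2\beta})$ is bounded, which is the stated condition. Conversely, $E_1(a)=O(T^{-s})$ forces $\min(\Delta T^s,\Delta\rho^{-2\beta})$ to be bounded.

(ii) Now $T\asymp n$, and $E_m(a)\le(a\Delta)^m/m!$ is small for large $m$, uniformly in $n$. So $\sup_mE_m(a)\to0$ if and only if $n\rho^{2m}\to\infty$ for every fixed $m$. This means that $\rho=n^{-o(1)}$.

(iii) Write $m=x\log n/\log\log n$. The indices with $x>1$ contribute at most $n^{-1+o(1)}$. Uniformly in $0\le x\le1$, we have $m!=n^{x+o(1)}$, $(a\Delta)^m=n^{o(1)}$ and $\rho^m=n^{-bx}$. Hence $E_m(a)=n^{-\psi(x)+o(1)}$, where
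$$\psi(x)=x+s\big(1-2(1+b)x\big)_+ .$$
This piecewise linear function is smallest at $x=0$ or at $x=1/(2+2b)$, so its minimum is $\min(s,1/(2+2b))$. The spacing of the admissible values of $x$ tends to zero, and \eqref{Ebounds} gives the result. $\Box$

\subsection{Proof of Corollary \ref{spread}}

We use a theorem of P\'olya \citep[see][]{AZ}: if $Q$ is monic of degree $m\ge1$ with real zeros, then $\{t\in\R:|Q(t)|\le y^m\}$ has Lebesgue measure at most $4y$. This set is a union of at most $m$ intervals, since $Q^2-y^{2m}$ has degree $2m$.

Let $1\le m\le\min(d,\log T)$, and take $Q=Q_m$ and $y=\omega/8$. By \eqref{condspread}, the gaps in this set carry at most a fraction $1/2+1/4$ of the time. Hence $\sigma_m^2\ge\frac14T(\omega/8)^{2m}$, and
$$e_m(a)\le A_m(a)^{1-2s}\Delta_{\max}^m\sigma_m^{-2s}\le4^sT^{-s}\Big(\frac1{m!}\Big(\frac{8^{2\beta}a\,\Delta_{\max}^{2\beta+1}}{\omega^{2\beta}}\Big)^m\Big)^{\frac1{2\beta+1}} .$$
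The right side is $O(T^{-s})$, uniformly in $m$. For $m>\log T$, \eqref{tail} gives $e_m(a)=O(1/T)$. Thus $r_\beta(a)\asymp T^{-s}$ for every $a$, and Theorems~\ref{main} and \ref{adapt}(i) apply. $\Box$

\subsection{Proof of Theorem \ref{inh}}

Apply \eqref{deriv} and \eqref{mom} with $\Pi$ the point mass at $g_k$. This gives
$$|\E Y_{k,h}-\Delta_kg_k(x_0)|\le\Delta_k\big(\|K\|_1Lh^\beta+2\Lambda L\Delta_k\big),\qquad\Var(Y_{k,h})\le V\Delta_k/h .$$
So the risk of \eqref{BLest} is at most $C(h^{2\beta}+\delta^2+(Th)^{-1})$, as in the homogeneous case of \cite{BL}. This proves the upper bound.

Let $\check g$ be an estimator with maximal risk $\mathcal R<\infty$. If $(g_1,\dots,g_n)$ is drawn from any prior, then $|\E\check g-\E\bar g(x_0)|\le\sqrt{\mathcal R}$, where the expectations include the prior. We use two pairs of priors, and write $\E_0,\E_1$ for the corresponding expectations.

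First, draw the $g_k$ independently from $\Pi_0$ or from $\Pi_1$, as given by Proposition~\ref{hyp} with $Q=1$ and $h=T^{-1/(2\beta+1)}$. The two means of $\bar g(x_0)$ differ by at least $c_0T^{-s}$, and \eqref{chi} holds with $\ell=1$. Under $\Pi_0$ all the $g_k$ equal $g_\circ$, so $\check g$ has variance at most $\mathcal R$. The Cauchy--Schwarz inequality gives $|\E_1\check g-\E_0\check g|\le\sqrt{(e-1)\mathcal R}$. Hence $c_0T^{-s}\le4\sqrt{\mathcal R}$.

Second, for each $k$, let $\Pi_{0,k}$ and $\Pi_{1,k}$ be given by Proposition~\ref{hyp} with $Q(t)=t-\Delta_k$ and $h=1$. Under the prior with index $i\in\{0,1\}$, draw the $g_k$ independently from the $\Pi_{i,k}$. By statement 3), the data have the same law under both priors, so $\E_0\check g=\E_1\check g$. By statement 2), the differences of the means of the $g_k(x_0)$ all have the same sign, and
$$|\E_1\bar g(x_0)-\E_0\bar g(x_0)|\ge\frac1T\sum_k\Delta_k\cdot c_0\frac\Lambda{11}\Delta_k=\frac{c_0\Lambda}{11}\,\delta .$$
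Hence $c_0\Lambda\delta/11\le2\sqrt{\mathcal R}$. The two bounds together prove the theorem. $\Box$

\end{document}
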